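\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{\mathbin{:}}
\allowdisplaybreaks

\begin{document}

\title{Activation of Wiretapped Oblivious Transfer by a Channel of Zero 2-Private Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honest-but-curious parties Alice and Bob want oblivious transfer over a broadcast channel whose second receiver, Eve, may collude with either of them (2-privacy). We show that a channel of zero capacity can raise the capacity of another channel by an arbitrarily large amount. For every $\delta>0$ we construct two finite classical channels, with 2-private capacities zero and at most $\delta$, whose joint use has 2-private capacity at least $1/\delta$. The first capacity vanishes by a new single-letter converse, in which positive semidefinite matrices take the place of an auxiliary random variable. Whether both capacities can be exactly zero is left open.
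\end{abstract}

\section{Introduction}

A noiseless link does not let two parties compute every function with unconditional security. A noisy channel does, because it yields oblivious transfer (OT)~\cite{CK88} and OT suffices for all two-party computation~\cite{Kil88}. In 1-of-2 string OT, Bob fetches one of two strings held by Alice. He must not learn the other string, and she must not learn which one he took. The best string length per channel use is the OT capacity~\cite{NW08,AC13}.

Mishra, Dey, Prabhakaran and Diggavi~\cite{MDPD14} added an eavesdropper, Eve, who taps the channel and hears the public discussion. The stronger of their two requirements, \emph{2-privacy}, allows Eve to pool her view with either party. They found the 2-private capacity $C_{2P}$ for independent erasure channels, and further results appear in~\cite{MDPD17,PKL22}.

We ask whether this capacity measures what a channel is worth for secure computation, and in particular whether a channel of zero capacity is useless. Without Eve it is. By the positivity criterion of~\cite{AC13}, any two rows of its transition matrix are equal or have disjoint supports, so a public message can replace it. The impossibility proofs known to us for adversaries with side information have the same form. They exhibit a variable that makes the honest observations independent and that tells the adversary no more than she already knows. This is the argument of~\cite{DKS99} for unfair noisy channels. For key agreement, Gohari, G\"unl\"u and Kramer~\cite{GGK20} weakened ``no more'' to the less-noisy order~\cite{KM77}, which led to the first example of bipartite bound information~\cite{PGR26}. Such an argument replaces the channel by a public announcement, whatever other classical channel is used beside it.

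We show that under 2-privacy, with honest-but-curious parties, a channel of zero capacity can be very useful. We give a fixed channel $\sH$, a family $\sG_\epsilon$ on fixed alphabets and a constant $c_0>0$ such that, as $\epsilon\to0$,
\begin{gather*}
C_{2P}(\sH)=0,\qquad C_{2P}(\sG_\epsilon)=o(\epsilon^2),\\
C_{2P}(\sH\otimes\sG_\epsilon)\ge c_0\epsilon^2 .
\end{gather*}
Parallel copies then give capacities zero, at most $\delta$, and at least $1/\delta$. This requires a converse for $\sH$ of a different kind from those above. We prove that 2-private OT is impossible whenever the channel admits a certain factorization by positive semidefinite matrices. The channel and the parties are classical, and the matrices occur only in the proof. The channel $\sH$ has such a factorization, but it has no decoupling variable, even in the less-noisy sense.

We know of no earlier activation of OT capacity in this model. The closest results concern quantum channels. There the private capacity is non-additive~\cite{LWZG09}, with gains like ours~\cite{SS09}, and both the quantum capacity~\cite{SY08} and the private capacity~\cite{ZW26} can be superactivated. Our result stops short of superactivation, since we do not prove that $C_{2P}(\sG_\epsilon)$ is zero. It also depends on collusion, so it does not settle the activation question for classical key agreement raised in~\cite{PA13,PGR26}.

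Several ingredients are borrowed. The six projections behind $\sH$ come from Spekkens's proof of contextuality for a qubit~\cite{Spe05}. The matrix converse is in the spirit of Lo's impossibility proof for quantum protocols~\cite{Lo97}, and it uses the parallel sum of Anderson and Duffin~\cite{AD69}. Amplification by repetition, when correlation exceeds squared leakage, is due to Haitner, Mazor, Shaltiel and Silbak~\cite{HMSS19}. The final stage of our protocol follows the combiner of~\cite{HIKN08}. Decorrelation by revealing random coordinates comes from~\cite{Mon08,RT12}.

Section~\ref{sec:def} fixes the model, defines the two channels and states the theorems. Section~\ref{sec:ach} gives the protocol for their joint use. Section~\ref{sec:conv} proves the converse for each channel alone. Two lemmas are proved in the appendices.

\section{Problem Definition and Statement of Results}
\label{sec:def}

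We use the model of~\cite{MDPD14}. Alice holds $m$-bit strings $K_0,K_1$ and Bob holds a bit $C$, all uniform and independent. They have private randomness $M$ and $N$ respectively. A memoryless channel $p(y,z|x)$ on finite alphabets takes $X$ from Alice and delivers $Y$ to Bob and $Z$ to Eve.

\begin{definition}
A \emph{protocol} interleaves $n$ channel uses with finitely many public messages, whose transcript is $F$. Every message and channel input is a function of what its sender has seen so far. Eve sends nothing. The final \emph{views} of Alice, Bob and Eve are
\begin{gather*}
U=(K_0,K_1,M,F),\qquad V=(C,N,F,Y^n),\\
W=(F,Z^n).
\end{gather*}
Bob outputs a function $\hat K$ of $V$.
\end{definition}

\begin{definition}
The \emph{2-private capacity} $C_{2P}$ is the supremum of $\lim m/n$ over sequences of protocols for which, as $n\to\infty$,
\begin{align}
P[\hat K\ne K_C]&\to0,\label{eq:s1}\\
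I(K_{\overline C};V,W)&\to0,\label{eq:s2}\\
I(C;U,W)&\to0,\label{eq:s3}\\
I(K_0,K_1,C;W)&\to0,\label{eq:s4}
\end{align}
where $\overline C=1-C$.
\end{definition}

We call a party together with Eve that party's \emph{coalition}. The product $p\otimes p'$ uses two channels independently in parallel. Rates are in bits, entropies are in nats, and $h$ is the binary entropy function. We write $A\preceq B$ if $B-A$ is positive semidefinite.

\begin{definition}
\label{def:model}
A \emph{matrix model} of $p(y,z|x)$ is a family of real symmetric positive semidefinite matrices $A_x,B_y,S_{yz},S'_{xz}$ of a common size such that, for all $x,y$,
\begin{gather*}
\tr(A_xB_y)=p(y|x),\\
\sum_z p(y,z|x)S_{yz}\preceq A_x,\qquad \sum_z p(y,z|x)S'_{xz}\preceq B_y,
\end{gather*}
and $\tr(S_{yz}B_y)=\tr(A_xS'_{xz})=1$ whenever $p(y,z|x)>0$.
\end{definition}

Kronecker products of matrix models are matrix models of the product channel.

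\begin{theorem}
\label{thm:matrix}
If a channel has a matrix model, then no sequence of protocols with $m\ge1$ satisfies \eqref{eq:s1}--\eqref{eq:s3}. In particular, $C_{2P}=0$.
\end{theorem}

\subsection{The channel $\sH$}

For $k\in\mathbb Z_6$, let $\Pi_k$ be the projection of $\mathbb R^2$ onto the line at angle $k\pi/6$, and let $\Pi_*=I/2$. Let
\[
\mathcal D=\{\{0,3\},\{1,4\},\{2,5\},\{0,2,4\}\}.
\]
For $d\in\mathcal D$, let $R_d(\cdot|s)$ be the point mass at $s$ if $s\in\mathbb Z_6$, and the uniform law on $d$ if $s=*$. Then
\begin{equation}
\label{eq:refine}
\sum_{k\in\mathbb Z_6}R_d(k|s)\,\Pi_k=\Pi_s .
\end{equation}
A \emph{label} is one of the 28 elements of $\mathcal L=(\mathbb Z_6\cup\{*\})\times\mathcal D$.

The input of $\sH$ is a label $a=(s,d)$ and a pad $\omega\in\mathbb Z_6$. The channel draws a label $b=(t,e)$, a pad $\omega'\in\mathbb Z_6$ and $\tilde s,\tilde t\in\mathbb Z_6$ with probability
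\begin{equation}
\label{eq:H}
\tfrac1{84}\,R_e(\tilde s|s)\,R_d(\tilde t|t)\,\tr(\Pi_{\tilde s}\Pi_{\tilde t}).
\end{equation}
These numbers sum to one, by \eqref{eq:refine} and $\sum_t\Pi_t=\frac72I$. Bob receives $(b,\omega')$ and Eve receives $(\tilde s+\omega',\tilde t+\omega)$. Thus Bob's coalition knows $\tilde s$, and Alice's coalition knows $\tilde t$.

\subsection{The channel $\sG_\epsilon$}

List $\mathcal D$ as $d_1,\dots,d_4$. For labels $a=(s,d)$ and $b=(t,e)$, define six \emph{masks} with values in $[-1,1]$:
\begin{align*}
\chi_l(a,b)&=\one[d=d_l]-\tfrac14\qquad(l=1,\dots,4),\\
\chi_5(a,b)&=\one[s=*]-\one[s\in e]/|e|,\\
\chi_6(a,b)&=\one[s,t\in\mathbb Z_6,\ s=t+3].
\end{align*}
For laws $\mu,\nu$ on $\mathcal L$, put $\chi_l(\mu,b)=\sum_a\mu(a)\chi_l(a,b)$ and
\begin{gather*}
\Delta(\mu,\nu)=\sum_{l,b}\nu(b)\,\chi_l(\mu,b)^2,\\
\Delta_0=\min_{\mu,\nu}\,[\Delta(\mu,\nu)+\Delta(\nu,\mu)].
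\end{gather*}

\begin{lemma}
\label{lem:ks}
$\Delta_0>0$.
\end{lemma}
\begin{IEEEproof}
The minimum is attained, so suppose that it is zero at $(\mu,\nu)$. Masks 1 to 4 show that every element of $\mathcal D$ has positive probability under both laws. Use the same letters $\mu,\nu$ for the marginals on $\mathbb Z_6\cup\{*\}$. Mask 5 now gives $\mu(d)=|d|\,\mu(*)$ for every $d\in\mathcal D$. Summing over the three pairs gives $\mu(*)=1/7$. Hence
\[
\mu(k)+\mu(k+3)=\tfrac27,\qquad \mu(0)+\mu(2)+\mu(4)=\tfrac37,
\]
and the same holds for $\nu$. Mask 6 gives $\mu(k)\nu(k+3)=0$ for all $k$. As $\nu(k)+\nu(k+3)>0$, one of $\mu(k)$ and $\mu(k+3)$ vanishes. So each $\mu(k)$ is $0$ or $2/7$, and three of them cannot sum to $3/7$.
\end{IEEEproof}

Put $\gamma=\Delta_0^2/432$, which lies in $(0,1/3]$. The channel $\sG_\epsilon$ has two parameters. Throughout, $q>0$ is a sufficiently small constant and $\epsilon>0$ is sufficiently small in terms of $q$. Constants in $O(\cdot)$ may depend on $q$, and $o_q(1)$ denotes a term that depends only on $q$ and vanishes as $q\to0$.

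The input of $\sG_\epsilon$ is a label $a$ and a sign $\sigma\in\{\pm1\}$. Bob receives a label $b$ and a sign $\tau$ with probability $(1+\epsilon\sigma\tau)/56$. Eve receives a pair $(Z',Z'')$, whose parts are independent given $(a,\sigma,b,\tau)$. The part $Z'$ equals $b$ with probability $q^2$ and is erased otherwise. The part $Z''$ consists of a random row number and the content of that row of the table below. In rows 2 and 3, $l$ is uniform on $\{1,\dots,6\}$ and $j$ is a sign.

\begin{center}
\begin{tabular}{cll}
\hline
row & probability & content\\
\hline
1 & $1/4$ & $a$\\
2 & $1/4$ & $(l,j)$, \ $\E[j|l]=\sigma\chi_l(a,b)$\\
3 & $1/4$ & $(l,j)$, \ $\E[j|l]=\tau\chi_l(b,a)$\\
4 & $q$ & $(b,\tau)$\\
5 & $(1-2\gamma)\epsilon^2/q$ & $(a,\sigma)$\\
6 & remainder & nothing\\
\hline
\end{tabular}
\end{center}

\begin{theorem}
\label{thm:main}
For every sufficiently small fixed $q$ there is $c_0>0$ such that:
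\begin{enumerate}
\item[(i)] $C_{2P}(\sH)=0$;
\item[(ii)] $C_{2P}(\sG_\epsilon)/\epsilon^2\to0$ as $\epsilon\to0$;
\item[(iii)] for all small $\epsilon$, the 2-private rate $c_0\epsilon^2$ is achievable over $\sH\otimes\sG_\epsilon$ with i.i.d.\ channel inputs.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:big}
For every $\delta>0$ there are finite channels $p,p'$ with
\[
C_{2P}(p)=0,\quad C_{2P}(p')\le\delta,\quad C_{2P}(p\otimes p')\ge1/\delta .
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, choose $\epsilon$ with $c_0\epsilon^2\le1/\delta$ and $C_{2P}(\sG_\epsilon)\le\delta^2c_0\epsilon^2/2$. Let $k=\lceil1/(\delta c_0\epsilon^2)\rceil\le2/(\delta c_0\epsilon^2)$, and take $p=\sH^{\otimes k}$ and $p'=\sG_\epsilon^{\otimes k}$. A $k$-fold product can be emulated by $k$ successive uses, so its capacity is at most $k$ times that of its factor. The protocol in (iii) has i.i.d.\ inputs, so it achieves the rate $kc_0\epsilon^2$ over $p\otimes p'$.
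\end{IEEEproof}

\section{Proof of Achievability}
\label{sec:ach}

We first outline the idea. Suppose that Eve saw only rows 4 and 5. Then $\sG_\epsilon$ would be a binary symmetric channel of correlation $\epsilon$ with an erasure tap on each end. The product of the two tap probabilities is slightly less than $\epsilon^2$, and we show below that this margin gives OT.

Rows 2 and 3 are there to use up the margin. Row 2 tells Bob's coalition about $\sigma$ unless every mask $\chi_l(a,b)$ has mean zero given its view. Row 3 does the same for Alice's coalition and $\tau$. By Lemma~\ref{lem:ks}, independent labels cannot silence both rows. The labels produced by $\sH$ can.

\begin{lemma}
\label{lem:bal}
If the input of $\sH$ is uniform, then for all $l$,
\[
\E[\chi_l(a,b)|Y,Z]=0,\qquad \E[\chi_l(b,a)|X,Z]=0 .
\]
\end{lemma}
\begin{IEEEproof}
Since the pads are uniform, $(Y,Z)$ amounts to $(b,\tilde s)$ and independent noise. Summing \eqref{eq:H} over $\tilde t$ shows that, given $(b,\tilde s)$, the probability of $a=(s,d)$ is proportional to $R_e(\tilde s|s)\tr(\Pi_{\tilde s}\Pi_t)$. So $d$ is uniform, which handles masks 1 to 4. For mask 5,
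\[
\sum_sR_e(\tilde s|s)\chi_5(a,b)=\frac{\one[\tilde s\in e]}{|e|}-\frac{\one[\tilde s\in e]}{|e|}=0 .
\]
Mask 6 vanishes almost surely, because $\tr(\Pi_{t+3}\Pi_t)=0$. The second claim follows from the symmetry of \eqref{eq:H}.
\end{IEEEproof}

\subsection{Protocol for weak OT samples}

A \emph{$\delta$-sample} gives signs $(r_0,r_1)$ to Alice, and a bit $c$ and a sign $\hat r$ to Bob, with the following properties. The values $r_0,r_1,c$ are uniform and independent. The sign $\hat r$ is $r_c$, flipped on an independent event of probability at most $\delta$. If one party's values are fixed, then changing the other party's values moves the conditional law of the first party's coalition view by at most $\delta$ in total variation.

\begin{protocol}
\label{prot}
(One trial over $\sH\otimes\sG_\epsilon$.)

\emph{Parameters:} an integer $k$, an even integer $\ell\ge2$, and
\[
\zeta=(1+\gamma)q^2,\quad n_0=\lceil\zeta^2/\epsilon^2\rceil,\quad \vartheta=q/\sqrt{n_0}.
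\]
\begin{enumerate}
\item \textbf{Alice} draws uniform $a,\omega,\sigma$ for each use. She sends $(a,\omega)$ over $\sH$ and $(a,\sigma)$ over $\sG_\epsilon$. \textbf{Bob} announces whether his two received labels are equal. If they are, the use is \emph{kept}. A trial consumes $2\ell kn_0$ kept uses.
\item For each group of $n_0$ kept uses, \textbf{Alice} draws a uniform sign $\xi$ and announces the products $\xi\sigma_i$. \textbf{Bob} forms $\tau_i'=\xi\sigma_i\tau_i$ and draws a sign $\eta$ with mean $\sin(\vartheta\sum_i\tau_i')$.
\item Each party multiplies its signs in batches of $k$ groups. It then holds $2\ell$ signs, arranged in blocks 0 and 1 of length $\ell$.
\item \textbf{Alice} accepts if both her blocks are constant, and calls their values $r_0,r_1$. \textbf{Bob} accepts if one block $c$ is constant, with value $\hat r$, and the other is $(+,-,\dots,+,-)$. Each announces whether it accepts, and the trial succeeds if both do.
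\end{enumerate}
\end{protocol}

\begin{lemma}
\label{lem:sample}
For every $\delta>0$ there are $k,\ell$, independent of $\epsilon$, such that a trial succeeds with probability at least $8^{-2\ell}$ and then yields a $\delta$-sample.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1.} A use is kept with probability $1/28$. Given that it is kept, the variables of $\sH$ retain their law and are independent of $(\sigma,\tau)$. Outside row 5, the law of the view of Bob's coalition given $(\sigma,\tau)$ does not depend on $\sigma$. This is clear except in row 2, where $j$ is a fair sign by Lemma~\ref{lem:bal}. In the same way, the law of the view of Alice's coalition does not depend on $\tau$ unless row 4 occurs or $Z'$ is unerased. That event has probability $q'\le q+q^2$, and we give her $\tau$ when it occurs.

\emph{Step 2.} Let $\mathsf A,\mathsf B$ be the views of the two coalitions for one group, and put
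\[
\rho=\E[\xi\eta],\quad \alpha=\E\big[\E[\eta|\mathsf A]^2\big],\quad \beta=\E\big[\E[\xi|\mathsf B]^2\big].
\]
Given $\xi$, the $\tau_i'$ are i.i.d.\ with mean $\epsilon\xi$. Let $z_\xi=\cos\vartheta+\mathrm i\,\xi\epsilon\sin\vartheta$. Then $\E[\eta|\xi]=\operatorname{Im}z_\xi^{n_0}=\xi\rho$. As $\epsilon\to0$,
\[
\rho\to e^{-q^2/2}\sin(q\zeta)=(1+\gamma+o_q(1))\,q^3 .
\]
Let $Q$ be the set of uses in which Alice's coalition has $\tau_i$. Then
\[
\E[\eta|\mathsf A]=\operatorname{Im}\Big(e^{\mathrm i\vartheta\sum_{i\in Q}\tau_i'}\,z_\xi^{\,n_0-|Q|}\Big),
\]
whose modulus is at most $\vartheta|\sum_Q\tau_i'|+n_0\epsilon\tan\vartheta$. Since $\E(\sum_Q\tau_i')^2\le n_0q'+(n_0q'\epsilon)^2$,
\[
\limsup_{\epsilon\to0}\alpha\le q^2(\sqrt{q'}+2\zeta)^2\le(1+o_q(1))\,q^3 .
\]
If row 5 does not occur in the group, then $\E[\xi|\mathsf B]=\tanh(\operatorname{artanh}(\epsilon)\sum_i\tau_i')$. Hence
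\[
\limsup_{\epsilon\to0}\beta\le\frac{(1-2\gamma)\zeta^2}{q}+\zeta^2+\zeta^4\le(1+o_q(1))\,q^3,
\]
because $(1-2\gamma)(1+\gamma)^2<1$. For small $q$ and then small $\epsilon$, we therefore have
\[
\alpha,\beta\le\alpha_0:=(1+\tfrac\gamma3)q^3,\qquad \tfrac12\ge\rho\ge\rho_0:=(1+\tfrac{2\gamma}3)q^3 .
\]

\emph{Step 3.} Multiplying $k$ independent groups raises $\rho,\alpha,\beta$ to the $k$th power. Let $(\xi,\eta,\mathsf A)$ now refer to such a product, so that $(\xi,\eta)$ has the law $(1+\rho^k\xi\eta)/4$. Put $\hat\eta=\E[\eta|\mathsf A]$. Then
\[
P[\mathsf A|\xi,\eta]=P[\mathsf A|\xi]\,\frac{1+\eta\hat\eta}{1+\rho^k\xi\eta}.
\]
For fixed $\xi$, the Bhattacharyya coefficient of these laws for $\eta=\pm1$ is at least $\E[\sqrt{1-\hat\eta^2}\,|\xi]\ge1-2\alpha_0^k$. The coefficient is multiplicative. So, for fixed signs of Alice, changing any of Bob's $2\ell$ signs moves the law of her coalition's view by at most $(8\ell\alpha_0^k)^{1/2}$. The same holds with the roles exchanged.

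\emph{Step 4.} Each accepted outcome $(r_0,r_1,c,\hat r)$ has probability
\[
4^{-2\ell}(1-\rho^{2k})^{\ell/2}(1+\rho^kr_c\hat r)^\ell\ge8^{-2\ell}.
\]
Given success, the values have the required form, with flip probability at most $\exp(-2\ell\rho_0^k)$. Let $\ell$ be the least even integer above $k\rho_0^{-k}$. Since $\alpha_0<\rho_0<1$, both the flip probability and $\ell\alpha_0^k$ tend to zero as $k\to\infty$.
\end{IEEEproof}

\subsection{From samples to string OT}

The last stage follows~\cite{HIKN08}, with algebraic-geometric secret sharing~\cite{CC06}. We use the tower of Garcia and Stichtenoth~\cite{GS96}: for each $g=16^i$, $i\ge1$, there is a curve over $\mathbb F_{256}$ of genus at most $g$ with at least $15g$ rational points.

\begin{lemma}
\label{lem:comb}
Let $\delta=1/2816$ and $g=16^i$. From $704g$ independent $\delta$-samples one obtains OT of $8g$-bit strings with the following quantities all $e^{-\Omega(g)}$, for every input: the error probability, the total variation change in the view of Alice's coalition when $C$ changes, and that in the view of Bob's coalition when $K_{\overline C}$ changes.
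\end{lemma}
\begin{IEEEproof}
Fix one of the coalitions. Taking the common part of the two relevant conditional laws, we can mark each sample \emph{good} with probability at least $1-2\delta$ so that the following holds given that it is good. For Alice's coalition, $c$ is uniform and independent of its view. For Bob's coalition, $\hat r=r_c$, and $r_{1-c}$ is uniform and independent of its view. The marks are independent of each other and of the inputs.

Read signs as bits. A sample gives one bit OT as in~\cite{Bea95}: Bob announces the sum of $c$ and his choice, and Alice pads her two bits with $r_0,r_1$ in the indicated order. On a good sample, the coalition's view depends on the other party's input only as it would in an ideal OT.

With 64 bit OTs, Bob can obtain $\varphi w+z$, where he holds $\varphi\in\mathbb F_{256}$ and Alice holds $w,z\in\mathbb F_{256}$~\cite{Gil99}. Write $\varphi=\sum_{j=1}^8\varphi_je_j$ in a basis over $\mathbb F_2$. Alice draws uniform $z_j$ with sum $z$, and Bob uses $\varphi_j$ to choose between $z_j$ and $z_j+e_jw$. If all 64 samples are good, this evaluation reveals nothing more. We perform $11g$ evaluations. Each contains a sample that is not good with probability at most $128\delta=1/22$. So, with probability $1-e^{-\Omega(g)}$, at most $g$ evaluations are bad. Condition on such marks.

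Choose distinct rational points $P_\infty$, $P_1,\dots,P_{11g}$, $Q_1,\dots,Q_g$. Let $L_u$ be the space of functions with a pole of order at most $u$ at $P_\infty$ and no other pole. By Riemann--Roch, evaluation of $L_{4g}$ at any $2g$ of the other points is onto. Regard $K_0,K_1$ as vectors in $\mathbb F_{256}^g$. Bob draws $\varphi\in L_{4g}$, and Alice draws $w\in L_{4g}$ and $z\in L_{8g}$, uniformly subject to
\[
\varphi(Q_j)=C,\quad w(Q_j)=K_{0,j}+K_{1,j},\quad z(Q_j)=K_{0,j}.
\]
They evaluate $\psi=\varphi w+z\in L_{8g}$ at every $P_i$. Distinct elements of $L_{8g}$ differ at $3g$ or more of these points. So Bob can correct $g$ errors and read off $\psi(Q_j)=K_{C,j}$.

Alice's coalition learns at most the values of $\varphi$ at the bad points, which are uniform for either $C$. Bob's coalition learns at most $\psi$ and the values of $w$ at the bad points, which determine those of $z$. These values of $w$ are uniform. Given $\varphi$ and $w$, the function $\psi$ is uniform subject to $\psi(Q_j)=K_{C,j}$. Hence the law of this view does not depend on $K_{\overline C}$.
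\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $\delta=1/2816$ in Lemma~\ref{lem:sample}. A trial consumes $O(\epsilon^{-2})$ kept uses. By the Chernoff bound, $n$ uses yield at least $c_1\epsilon^2n$ samples except with probability $e^{-\Omega(n)}$, where $c_1>0$ does not depend on $\epsilon$. If there are fewer, the parties stop. Otherwise they apply Lemma~\ref{lem:comb} with the largest $g=16^i$ for which $704g\le c_1\epsilon^2n$. Then $8g\ge c_0\epsilon^2n$ with $c_0=c_1/1408$. They take $m=\lfloor c_0\epsilon^2n\rfloor$ and pad the strings with zeros.

Eve belongs to both coalitions. Any two inputs $(K_0,K_1,C)$ are joined by at most four changes of $C$ or of $K_{\overline C}$. So the law of her view also varies by at most $e^{-\Omega(n)}$ over all inputs. Since $m=O(n)$, continuity of entropy turns these bounds into \eqref{eq:s2}--\eqref{eq:s4}.
\end{IEEEproof}

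\section{Proof of Converse}
\label{sec:conv}

Both converses use the usual product structure of a protocol. For each fixed transcript, the joint law of $(U,V,Z^n)$ has the form
\begin{equation}
\label{eq:rect}
f(u)\,g(v)\prod_{i=1}^np(y_i,z_i|x_i),
\end{equation}
where $x^n$ is determined by $u$ and $y^n$ by $v$. Here $f$ collects the law of Alice's private variables and the requirement that her messages match the transcript, and $g$ does the same for Bob.

\subsection{Channels with a matrix model}

For $u,v\ge0$, the parallel sum is $u\ps v=uv/(u+v)$, with $0\ps0=0$. It is homogeneous, and it is 1-Lipschitz in each argument.

\begin{lemma}
\label{lem:hardy}
Let $p$ have a matrix model. Let $P_{ij}(x,y,z)=f_i(x)g_j(y)p(y,z|x)$ for $i,j\in\{0,1\}$, where $f_i,g_j\ge0$. Denote marginals by omitting arguments, and total mass by $|P_{ij}|$. Then
\begin{multline*}
\sum_{y,z}P_{00}(y,z)\ps P_{10}(y,z)+\sum_{x,z}P_{00}(x,z)\ps P_{01}(x,z)\\
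\le|P_{00}|+|P_{11}|.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
For $\lambda>0$, put
\[
A_i=\lambda I+\sum_xf_i(x)A_x,\qquad B_j=\lambda I+\sum_yg_j(y)B_y,
\]
and let $A=A_0+A_1$ and $B=B_0+B_1$. The parallel sum of matrices is $A_0\ps A_1=A_0-A_0A^{-1}A_0$. Completing the square gives
\[
w^{\mathsf T}(A_0\ps A_1)w=\min_{w_0+w_1=w}\big(w_0^{\mathsf T}A_0w_0+w_1^{\mathsf T}A_1w_1\big),
\]
so it is positive semidefinite and symmetric in its arguments.

Fix $y$, and put $u_{iz}=\sum_xf_i(x)p(y,z|x)$. Definition~\ref{def:model} gives $\sum_zu_{iz}S_{yz}\preceq A_i$. If $w_0+w_1=w$, then by Cauchy--Schwarz
\[
u_{0z}w_0^{\mathsf T}S_{yz}w_0+u_{1z}w_1^{\mathsf T}S_{yz}w_1\ge(u_{0z}\ps u_{1z})\,w^{\mathsf T}S_{yz}w .
\]
Therefore $\sum_z(u_{0z}\ps u_{1z})S_{yz}\preceq A_0\ps A_1$. Take the trace against $g_0(y)B_y$ and sum over $y$. The first sum in the lemma is then at most $\tr((A_0\ps A_1)B)$. By symmetry, the second is at most $\tr(A(B_1\ps B_0))$.

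Let $E=A^{-1/2}A_0B^{1/2}$ and $E'=A^{1/2}B_1B^{-1/2}$, so that $\tr(E^{\mathsf T}E')=\tr(A_0B_1)$. With Frobenius norms, the two bounds add up to
\begin{align*}
&\tr(A_0B)+\tr(AB_1)-\|E\|^2-\|E'\|^2\\
&\quad\le\tr(A_0B)+\tr(AB_1)-2\tr(A_0B_1)\\
&\quad=\tr(A_0B_0)+\tr(A_1B_1).
\end{align*}
As $\lambda\to0$, this tends to $|P_{00}|+|P_{11}|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:matrix}]
Suppose that \eqref{eq:s1}--\eqref{eq:s3} hold. Let $k_0,k_1,\hat k$ be the first bits of $K_0,K_1,\hat K$, and define the events
\[
\mathcal A_i=\{k_0=0,\ k_1=i\},\qquad \mathcal B_j=\{C=j,\ \hat k=0\}.
\]
Let $\mu_{ij}$ be the law of $(F,X^n,Y^n,Z^n)$ restricted to $\mathcal A_i\cap\mathcal B_j$. By \eqref{eq:rect}, for each transcript the measures $3^{i+j}\mu_{ij}$ have the form required in Lemma~\ref{lem:hardy} for $p^{\otimes n}$. Summing over transcripts gives
\begin{equation}
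\label{eq:h}
\sum_{F,y^n,z^n}\mu_{00}\ps3\mu_{10}+\sum_{F,x^n,z^n}\mu_{00}\ps3\mu_{01}\le|\mu_{00}|+9|\mu_{11}|,
\end{equation}
where each sum uses the indicated marginals. By \eqref{eq:s1}, $|\mu_{00}|\to1/8$ and $|\mu_{11}|\to0$.

Up to a decoding error, $\mathcal A_i\cap\mathcal B_0$ equals $\{k_1=i\}\cap\mathcal B_0$, and $\mathcal B_0$ is determined by $V$. So \eqref{eq:s2} and Pinsker's inequality show that the marginals of $\mu_{00}$ and $\mu_{10}$ in the first sum differ by $o(1)$ in $\ell_1$. Up to a decoding error, $\mathcal A_0\cap\mathcal B_j$ equals $\mathcal A_0\cap\{C=j\}$. So \eqref{eq:s3} gives the same conclusion for $\mu_{00}$ and $\mu_{01}$ in the second sum. Since $u\ps3u=3u/4$, the limit of \eqref{eq:h} is $3/16\le1/8$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Recall that $(y,z)$ determines $\tilde s$ and $(x,z)$ determines $\tilde t$. Take $A_x=\Pi_s$, $B_y=\Pi_t/84$, and
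\[
S_{yz}=\frac{\Pi_{\tilde s}}{\tr(\Pi_{\tilde s}B_y)},\qquad S'_{xz}=\frac{\Pi_{\tilde t}}{\tr(A_x\Pi_{\tilde t})},
\]
with the value zero if a denominator vanishes. By \eqref{eq:refine}, the sum of \eqref{eq:H} over $\tilde t$ is $R_e(\tilde s|s)\tr(\Pi_{\tilde s}B_y)$. Hence $p(y|x)=\tr(A_xB_y)$, the first denominator is positive whenever $p(y,z|x)>0$, and
\[
\sum_zp(y,z|x)S_{yz}\preceq\sum_{\tilde s}R_e(\tilde s|s)\Pi_{\tilde s}=A_x .
\]
The sum of \eqref{eq:H} over $\tilde s$ is $R_d(\tilde t|t)\tr(A_x\Pi_{\tilde t})/84$, which gives the conditions on $S'_{xz}$ in the same way. Theorem~\ref{thm:matrix} applies.
\end{IEEEproof}

\begin{remark}
A decoupling variable cannot prove this. Let the input of $\sH$ be uniform, and suppose that $T$ is generated from $(X,Y)$ with $X-T-Y$. Suppose that, given each value of $Y$, the channel from $X$ to $Z$ is less noisy than that from $X$ to $T$, and likewise with $X$ and $Y$ exchanged. A sign with mean $\chi_l(a,b)$ is uniform and independent of $(Y,Z)$ by Lemma~\ref{lem:bal}. It is then independent of $(Y,T)$, so $\E[\chi_l(a,b)|Y,T]=0$. Similarly $\E[\chi_l(b,a)|X,T]=0$. The laws of $a$ and $b$ given $T$ now contradict Lemma~\ref{lem:ks}.
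\end{remark}

\subsection{The channel $\sG_\epsilon$}

Here we do use a decoupling variable $T^n$, but we choose it after the protocol has ended. Its $i$th coordinate is tuned to the publicly known law of Bob's $i$th label. Alice's coalition can generate $T^n$, so it hides $C$ and must therefore reveal both strings. We then show that it tells Bob only $o(\epsilon^2)n$ more about the unwanted string than Eve does. This last step uses the fact that $\sG_\epsilon$ creates little correlation between the parties, and it is the step that fails when $\sH$ is present.

Given coefficients $u_l(b),v_l(a)\in[-1,1]$, put
\begin{gather*}
\Lambda(a,b)=\sum_lu_l(b)\chi_l(a,b),\quad \Lambda'(a,b)=\sum_lv_l(a)\chi_l(b,a),\\
\Gamma=1-\Lambda-\Lambda' .
\end{gather*}
Then $|\Gamma|\le13$.

\begin{lemma}
\label{lem:gauge}
For every law $\nu$ on $\mathcal L$ there are coefficients such that $\sum_b\nu(b)\Gamma(a,b)^2\le1-3\gamma$ for all $a$.
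\end{lemma}
\begin{IEEEproof}
The mean of $\Gamma^2$ under $\mu\times\nu$ is convex in the coefficients and linear in $\mu$. By the minimax theorem, we may let the coefficients depend on $\mu$. Take $u_l(b)=\lambda\chi_l(\mu,b)$ and $v_l(a)=\lambda\chi_l(\nu,a)$ with $\lambda=\Delta_0/144$. Then $\Lambda+\Lambda'$ has mean at least $\lambda\Delta_0$ and modulus at most $12\lambda$. So $\E\Gamma^2\le1-2\lambda\Delta_0+144\lambda^2=1-3\gamma$.
\end{IEEEproof}

For $x=(a,\sigma)$ and $y=(b,\tau)$, let $T$ take the value $\theta$ with probability $w_\theta(x,y)/(1+\epsilon\sigma\tau)$, where the nonzero weights are as follows. The first entry of $\theta$ is called its type.
\begin{center}
\begin{tabular}{ll}
\hline
$\theta$ & $w_\theta(x,y)$\\
\hline
$(1,a,b,\tau)$ & $q-2q^2+\epsilon\sigma\tau\,\Gamma(a,b)$\\
$(2,b,\tau)$ & $q^2+\epsilon\sigma\tau\,\Lambda(a,b)$\\
$(3,a,l,j)$ & $\frac1{12}\big(\sqrt q+6\epsilon\sigma jv_l(a)\big)\big(1+j\tau\chi_l(b,a)\big)$\\
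$(4)$ & $1-\sqrt q-q+q^2$\\
\hline
\end{tabular}
\end{center}
The weights of type 3 sum to $\sqrt q+\epsilon\sigma\tau\Lambda'$, so all the weights sum to $1+\epsilon\sigma\tau$. For each fixed $\theta$, the weight $w_\theta$ is a nonnegative function of $x$ times a nonnegative function of $y$.

\begin{lemma}
\label{lem:deg}
For any coefficients, a variable with the conditional law of $T$ given $(X,Y)$ can be generated from $(X,Z'')$.
\end{lemma}
\begin{IEEEproof}
In row 3, output $(3,a,l,j)$ with probability $4(\sqrt q+6\epsilon\sigma jv_l(a))/(1+\epsilon)$. In every other case outside row 4, output $(4)$. Given $(x,y)$, each $\theta$ of type 3 has now received mass $w_\theta/(1+\epsilon)$, and $(4)$ has received mass $1-\sqrt q-q+O(\epsilon)$. Neither exceeds its target. The missing masses sum to $q$. In row 4, which has probability $q$, both $x$ and $y$ are known, and we draw $\theta$ in proportion to the missing masses.
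\end{IEEEproof}

On Bob's side we compare $T$ with a simpler channel $\sO[\kappa]$, defined for fixed $y$ and a function $\kappa(a)\ge0$. On input $(a,\sigma)$ it does one of three things.
\begin{itemize}
\item With probability $1/4$ it shows $a$. In that case it also shows $\sigma$ with probability $1-e^{-\kappa(a)}$.
\item With probability $\epsilon$ it shows a pair $(l,j)$ drawn as in row 2.
\item Otherwise it shows nothing.
\end{itemize}
We use the two choices
\[
\kappa^0=\frac{4\epsilon^2}q(1-2\gamma),\qquad \kappa^1(a)=\frac{4\epsilon^2}q\big(\Gamma(a,b)^2+\gamma\big).
\]
The output of $\sO[\kappa^0]$ can be obtained from $Z''$ by discarding some occurrences of rows 1, 2 and 5, and all the other rows.

\begin{lemma}
\label{lem:ln}
Fix $y$ and any coefficients, and let $O$ be the output of $\sO[\kappa^1]$. Then $I(K;T)\le I(K;O)$ whenever $K-X-(T,O)$.
\end{lemma}

Appendix~\ref{app:ln} contains the proof.

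\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix integers $L,r\ge1$, and consider protocols that satisfy \eqref{eq:s1}--\eqref{eq:s3}. Write $X_i=(a_i,\sigma_i)$ and $Y_i=(b_i,\tau_i)$.

\emph{Step 1: the decoupling variable.} Let $E_1,\dots,E_L$ be independently erased copies of $b^n$, each showing a coordinate with probability $q^2/L$. Together they show a coordinate with probability at most $q^2$, so they can be generated from $Z'^n$. Apply Lemma~\ref{lem:pin} (Appendix~\ref{app:pin}) to the law of $(b^n,F)$ given $C=0$. It supplies an index $j$, and we put $\Omega=(F,E_1,\dots,E_j)$.

Let $\nu_i$ be the law of $b_i$ given $\Omega$ and $C=0$. We regard it as a function of $\Omega$, chosen arbitrarily where it is undefined. Let $\Gamma_i$ come from Lemma~\ref{lem:gauge} for $\nu_i$. Draw each $T_i$ from $(X_i,Y_i)$ with these coefficients and fresh randomness.

The denominators $1+\epsilon\sigma_i\tau_i$ cancel the channel factors of \eqref{eq:rect} after $Z^n$ is summed out. The weights $w_\theta$ are products, and the $E$'s depend only on $V$. Hence $U$ and $V$ are independent given $(\Omega,T^n)$. Also, Lemma~\ref{lem:deg} and \eqref{eq:s3} give $I(C;\Omega,T^n)\to0$.

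Draw a guess $\tilde K$ from the law of $\hat K$ given $(\Omega,T^n)$ and $C=1$. By conditional independence and \eqref{eq:s1}, $P[\tilde K\ne K_1|C=1]\to0$. The law of $(K_1,\tilde K)$ given $(\Omega,T^n)$ does not depend on $C$, and the laws of $(\Omega,T^n)$ for $C=0$ and $C=1$ differ by $o(1)$. So $P[\tilde K\ne K_1|C=0]\to0$ as well.

From now on we condition on $C=0$ and write $K=K_1$. By Fano's inequality,
\begin{equation}
\label{eq:fano}
I(K;\Omega,Y^n,T^n)\ge(1-o(1))\,m\ln2-\ln2 .
\end{equation}

\emph{Step 2: interpolation.} For $\lambda\in[0,1]$, let $O_\lambda$ be obtained by passing each $X_i$ through $\sO[(1-\lambda)\kappa^0+\lambda\kappa_i^1]$, where $\kappa_i^1$ is defined by $\Gamma_i$ and $b_i$. Put
\[
\Phi(\lambda)=I(K;\Omega,Y^n,O_\lambda).
\]
Bob's coalition can generate $(\Omega,O_0)$, so \eqref{eq:s2} gives $\Phi(0)\to0$. Given $(\Omega,Y^n)$, all the auxiliary channels are memoryless. Replace the $T_i$ one at a time, each time applying Lemma~\ref{lem:ln} conditionally on the other $n-1$ outputs. This shows that $\Phi(1)$ is at least the left side of \eqref{eq:fano}.

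Let $D$ be the set of coordinates whose label is shown. Let $\mathcal G$ consist of $\Omega$, $Y^n$ and all of $O_\lambda$ except the signs $\sigma_i$ and the information on which of them are shown. Put
\begin{align*}
h_i&=h\big(P[\sigma_i=1|\Omega,Y^n,O_\lambda]\big),\\
h_i'&=h\big(P[\sigma_i=1|\Omega,Y^n,O_\lambda,K]\big).
\end{align*}
Given $\mathcal G$, each $\sigma_i$ with $i\in D$ is shown independently with a known probability $1-e^{-\kappa_i}$. The information about $K$ is affine in this probability, with slope $I(K;\sigma_i|\text{other outputs})$. Its derivative in $\kappa_i$ is $e^{-\kappa_i}$ times that slope, which equals $\E[h_i-h_i'|\mathcal G]\ge0$. Define
\[
\psi_i(a,b)=\Gamma_i(a,b)^2-\sum_{b'}\nu_i(b')\Gamma_i(a,b')^2,
\]
so that $|\psi_i|\le169$. Lemma~\ref{lem:gauge} gives $\kappa_i^1-\kappa^0\le4\epsilon^2\psi_i/q$. Therefore
\begin{equation}
\label{eq:der}
\Phi'(\lambda)\le\frac{4\epsilon^2}q\sum_i\E\big[\one[i\in D]\,\psi_i(a_i,b_i)\,(h_i-h_i')\big].
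\end{equation}

\emph{Step 3: averaging over Bob's labels.} The function $\psi_i(a,\cdot)$ has mean zero under $\nu_i$. It remains to show that its cofactors in \eqref{eq:der} are nearly independent of $b_i$. We treat $h_i$, with $J=O_\lambda$. The argument for $h_i'$ is the same, with $J=(O_\lambda,K)$.

Draw $r$ independent copies of $\sigma^n$ from its law given $(\Omega,Y^n,J)$, and let $R$ consist of $J$ and these copies. Let $\hat h_i$ be the entropy of their empirical distribution at coordinate $i$. Since $|h(u)-h(v)|\le h(|u-v|)$ and $h$ is concave,
\begin{equation}
\label{eq:rep}
\E|h_i-\hat h_i|\le h\big(1/(2\sqrt r)\big).
\end{equation}
The copies are conditionally independent, so
\begin{align*}
I(b^n;R|\Omega)&\le I(Y^n;J|\Omega)+r\,I(Y^n;\sigma^n|\Omega,J)\\
&\le r\,\big[I(U;V|\Omega)+I(Y^n;O_\lambda|U,\Omega)\big].
\end{align*}

The information between the two views given the transcript starts at zero. A public message cannot increase it, and neither can publishing the $E$'s. A channel use adds at most $\max I(X;Y)\le\epsilon^2$. Hence $I(U;V|\Omega)\le\epsilon^2n$.

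The set $D$ is independent of $(U,V,\Omega)$. Given $D$ and $U$, the only remaining content of $O_\lambda$ is the shown signs and pairs $(l,j)$. At each coordinate, this content is present with probability at most $2\epsilon$ and then takes one of 14 values. Altogether,
\[
I(b^n;R|\Omega)\le r\,\iota(\epsilon)\,n,\qquad \iota(\epsilon):=\epsilon^2+h(2\epsilon)+2\epsilon\ln14 .
\]
Lemma~\ref{lem:pin} now gives
\[
\frac1n\sum_iI(b_i;R|\Omega)\le\iota':=\frac{Lr\,\iota(\epsilon)}{q^2}+\frac{\ln28}L .
\]

The variable $R$ determines $\hat h_i$, the set $D$, and $a_i$ for $i\in D$. If $b_i$ and $R$ were independent given $\Omega$, then $\one[i\in D]\psi_i(a_i,b_i)\hat h_i$ would have mean zero. So Pinsker's inequality, Jensen's inequality and \eqref{eq:rep} turn \eqref{eq:der} into
\[
\Phi'(\lambda)\le\frac{1352\,\epsilon^2n}q\Big[h\big(1/(2\sqrt r)\big)+\sqrt{2\iota'}\Big].
\]
Integrate over $\lambda$, use \eqref{eq:fano}, and let $n\to\infty$. Since $\iota(\epsilon)\to0$,
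\begin{multline*}
\limsup_{\epsilon\to0}\frac{C_{2P}(\sG_\epsilon)}{\epsilon^2}\\
\le\frac{1352}{q\ln2}\bigg[h\Big(\frac1{2\sqrt r}\Big)+\sqrt{\frac{2\ln28}L}\,\bigg].
\end{multline*}
Letting $L,r\to\infty$ completes the proof.
\end{IEEEproof}

\appendices

\section{Proof of Lemma~\ref{lem:ln}}
\label{app:ln}

We use the concavity criterion of~\cite{vD97}. Let $X=(a,\sigma)$ have a law $P$ of full support, and let $\phi(X)$ have mean zero. For a channel output $S$, put $\mathcal J(S)=\E[\E[\phi|S]^2]$. Along the input laws $(1+\lambda\phi)P$, the second derivative of $H(S)$ at $\lambda=0$ is $-\mathcal J(S)$. So it suffices to prove that $\mathcal J(T)\le\mathcal J(O)$ for all $P$ and $\phi$. Indeed, $H(O)-H(T)$ is then concave in the input law, and Jensen's inequality gives the lemma. All estimates below are uniform in $P$, $\phi$, $y$ and the coefficients.

Write $\phi=\phi_0+\phi_1$, where $\phi_0=\E[\phi|a]$. For a pair $(l,j)$ drawn as in row 2, two uses of Cauchy--Schwarz give
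\[
\mathcal J(l,j)\ge\tfrac16\sum_l\E[\phi\sigma\chi_l]^2\ge\tfrac1{36}\E[\phi\sigma\Lambda]^2 .
\]
For small $\epsilon$ we have $\frac14(1-e^{-\kappa^1})\ge\epsilon^2(\Gamma^2+\gamma/2)/q$. Hence
\begin{equation}
\label{eq:JO}
\mathcal J(O)\ge\frac14\E\phi_0^2+\frac{\epsilon^2}q\E\Big[\Big(\Gamma^2+\frac\gamma2\Big)\phi_1^2\Big]+\frac\epsilon{36}\E[\phi\sigma\Lambda]^2 .
\end{equation}

\emph{Types 1 and 3.} Such a value $\theta$ determines $a$. As a function of $\sigma$, its probability is proportional to $1+e_\theta\sigma$, where
\begin{align*}
|e_\theta|&\le\epsilon\,(|\Gamma|+q)/(q-2q^2)+O(\epsilon^2)&&\text{for type 1},\\
|e_\theta|&\le7\epsilon/\sqrt q+O(\epsilon^2)&&\text{for type 3}.
\end{align*}
Given $a$, the two types have probabilities $q-2q^2+O(\epsilon)$ and $\sqrt q+O(\epsilon)$. By Bayes' rule,
\[
\E[\phi|\theta]=\phi_0(a)+\frac{e_\theta\,\E[\sigma\phi_1|a]}{1+e_\theta\E[\sigma|a]} .
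\]
Use $(u+v)^2\le(1+q^{-1/4})u^2+(1+q^{1/4})v^2$ and $\E[\sigma\phi_1|a]^2\le\E[\phi_1^2|a]$. For $\epsilon$ small in terms of $q$, these two types contribute to $\mathcal J(T)$ at most
\begin{equation}
\label{eq:J13}
o_q(1)\,\E\phi_0^2+\frac{\epsilon^2}q\E\big[(\Gamma^2+o_q(1))\,\phi_1^2\big].
\end{equation}

\emph{Types 2 and 4.} For fixed $y$, each of these is a single value $\theta$, which contributes $\E[\phi\,P(\theta|X)]^2/P(\theta)$. For type 2,
\[
P(\theta|x)=q^2+\epsilon\sigma\tau(\Lambda-q^2)+O(\epsilon^2).
\]
Since $\E\phi=0$ and $P(\theta)\ge q^2/2$, the contribution is at most
\[
4q^{-2}\epsilon^2\,\E[\phi\sigma\Lambda]^2+16q^2\epsilon^2\,\E\phi^2 .
\]
For type 4, $P(\theta|x)$ is a constant times $1-\epsilon\sigma\tau+O(\epsilon^2)$, so the contribution is at most $(1+O(\epsilon))\epsilon^2\E\phi^2$. Together they give at most
\begin{equation}
\label{eq:J24}
4q^{-2}\epsilon^2\,\E[\phi\sigma\Lambda]^2+2\epsilon^2(\E\phi_0^2+\E\phi_1^2).
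\end{equation}
For small $q$ and then small $\epsilon$, the sum of \eqref{eq:J13} and \eqref{eq:J24} is at most the right side of \eqref{eq:JO}, term by term. \hfill\IEEEQEDclosed

\section{A Decorrelation Lemma}
\label{app:pin}

The following is a form of the pinning argument of~\cite{Mon08,RT12}.

\begin{lemma}
\label{lem:pin}
Let $b^n\in\mathcal L^n$ and $F$ be jointly distributed. Let each of $E_1,\dots,E_L$ show each coordinate of $b^n$ with probability $\varrho>0$, with erasures independent of everything else. There is $j\in\{0,\dots,L-1\}$ such that $\Omega=(F,E_1,\dots,E_j)$ satisfies
\[
\sum_iI(b_i;R|\Omega)\le\frac{I(b^n;R|\Omega)}\varrho+\frac{n\ln|\mathcal L|}L
\]
for every $R$ jointly distributed with $(b^n,\Omega)$.
\end{lemma}
\begin{IEEEproof}
The numbers $s_j=\sum_iH(b_i|F,E_1,\dots,E_j)$ are nonincreasing and lie in $[0,n\ln|\mathcal L|]$. Choose $j$ with $s_j-s_{j+1}\le n\ln|\mathcal L|/L$.

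Let $S$ contain each index independently with probability $\varrho$, independently of $(b^n,\Omega,R)$. By the chain rule,
\begin{align*}
H(b_S|S,\Omega)&=\varrho\sum_iH(b_i|\Omega,S_{<i},b_{S_{<i}})\\
&\ge\varrho\sum_iH(b_i|\Omega,S,b_S)=\varrho\,s_{j+1},
\end{align*}
where $S_{<i}=S\cap\{1,\dots,i-1\}$. By subadditivity, $H(b_S|S,\Omega,R)\le\varrho\sum_iH(b_i|\Omega,R)$. Subtracting,
\begin{align*}
I(b^n;R|\Omega)&\ge I(b_S;R|S,\Omega)\\
&\ge\varrho\Big[\sum_iI(b_i;R|\Omega)-(s_j-s_{j+1})\Big],
\end{align*}
which is the claim.
\end{IEEEproof}

\end{document}
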